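# Heavy-tailed connectivity has low effective rank: an elementary proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed synaptic weights have been proposed as a source of low-rank structure in recurrent neural networks (RNNs). Jiao, He and Zhou (2026) state that an $N\times N$ connectivity matrix with Log-Normal weights, or with weights of tail index $\alpha\in(0,2)$, has Shannon effective rank $\ll N$ with high probability. We give a short proof that uses only the arithmetic–geometric mean, Jensen, Markov and Chebyshev inequalities. We assume Dale's principle and a positive density of synapses. In each population the weights are an independent sample from a fixed law, which is either Log-Normal or regularly varying with index $\alpha\neq2$. The sample may be placed in the matrix in any way. Under these assumptions the effective rank is at most $N^{1-c}$ for some $c>0$, with polynomially small failure probability. If some tail index is below 2, it is at most $N^\epsilon$ for every $\epsilon>0$. Counterexamples show that none of the assumptions can simply be deleted.

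## 1. Introduction

Synaptic strengths in cortex span orders of magnitude and are well fitted by Log-Normal laws (Song et al., 2005). In network models, low-dimensional activity has been traced both to low-rank connectivity (Mastrogiuseppe & Ostojic, 2018) and to heavy-tailed weights (Xie et al., 2025). Jiao et al. (2026) connect these two explanations. Their main structural result, Theorem 4.3, asserts that a heavy-tailed connectivity matrix $J$ satisfies
$$1\le r_{\rm eff}(J)\ll N$$
with high probability. It names two regimes: Log-Normal weights, and the infinite variance regime, which they define by a tail index $\alpha\in(0,2)$.

The only argument we know for this theorem is the original one. It takes Poisson limits of the largest weights, transfers them to singular values through a theorem of Soshnikov (2004), locates a spectral gap, and estimates the spectral entropy. For Log-Normal weights, its last step takes the log-variance to satisfy $\sigma^2\gg(\ln N)^{3/2}$, so it does not reach fixed $\sigma$. Dependent entries are handled by the remark that correlations lower the effective rank.

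We show that no limit theory for extreme values or spectra is needed. The paper makes three contributions.

- We bound the effective rank of a deterministic matrix in two ways, using only the sizes of its entries and, for the second bound, Dale's principle (Lemma 3.1). Both bounds come from one inequality between means.
- We deduce the theorem in both regimes, with a power saving and polynomial failure probability (Theorem 3.2). It holds for dense networks obeying Dale's principle whose weights are any rearrangement of independent samples. Every fixed $\sigma$ is covered, as is every tail index $\alpha\ne2$.
- We show by example that the statement needs assumptions on the signs, the density, the tail and the dependence (Proposition 4.1).

The complete proof of the theorem consists of Appendices A.2 and A.3. It uses no result of Jiao et al. (2026). Its ingredients are classical and are credited in Section 5.

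## 2. RNNs with heavy-tailed connectivity

Let $J$ be the $N\times N$ connectivity matrix of an RNN. Fix $\kappa>0$ and two probability laws $\rho_E,\rho_I$ on $(0,\infty)$, none depending on $N$. We use the constraints of Jiao et al. (2026) in the following precise form.

**(C1)** The matrix $J$ is not symmetric and has zero diagonal.

**(C2)** *Dale's principle.* The columns of $J$ form a nonnegative excitatory block $J^E$ and a nonpositive inhibitory block $J^I$.

**(C3)** *Weight statistics.* For $m=E,I$, the block $J^m$ has a prescribed number $n_m\ge\kappa N^2$ of nonzero entries. Their absolute values are, in some order, $n_m$ independent draws from $\rho_m$.

Our proof never uses (C1). In (C3), the positions of the weights may depend on the draws in any way. Thus (C3) includes the fully connected matrices with independent entries on which the original argument rests. It also includes strongly correlated matrices, such as those obtained by matching a sorted sample to the sorted weights of a trained network.

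A law is *regularly varying with tail index* $\alpha>0$ if $\mathbb P(X>x)=L(x)x^{-\alpha}$ with $L$ slowly varying. We need only the basic fact that, for each $\eta>0$, one has $x^{-\eta}\le L(x)\le x^{\eta}$ for large $x$ (Bingham et al., 1987, Proposition 1.3.6). It gives, for $0<p<\alpha<b$,
$$\mathbb E X^p<\infty,\qquad \mathbb P(X>x)\ge x^{-b}\ \text{ for large }x. \tag{1}$$
A *Log-Normal* law is that of $e^{\mu+\sigma Z}$ with $Z$ standard Gaussian. All its moments are finite.

## 3. Weight statistics force a low effective rank

Let $A$ be a nonzero real $N\times N$ matrix with singular values $\gamma_1\ge\dots\ge\gamma_N$. As in Jiao et al. (2026), who adapt Roy & Vetterli (2007), its Shannon effective rank is
$$r_{\rm eff}(A)=\exp\Big\{-\sum_k q_k\ln q_k\Big\},\qquad q_k=\frac{\gamma_k^2}{\sum_l\gamma_l^2}.$$
Clearly $r_{\rm eff}(A)\ge1$. We compare it with the quantities
$$S_p=\sum_{i,j}|A_{ij}|^p,\qquad M=\max_{i,j}|A_{ij}|,$$
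which do not change when the entries are rearranged.

**Lemma 3.1.** *Let $A$ be a nonzero real $N\times N$ matrix.*

*(i) For $0<p<2$,*
$$r_{\rm eff}(A)^{1-p/2}\le S_p/M^p.$$

*(ii) If each column of $A$ is nonnegative or nonpositive, then*
$$r_{\rm eff}(A)\le 2N^{1-\theta},\qquad \theta=\frac{S_1^2}{N^2S_2}.$$

The proof is in Appendix A.2. The lemma reduces the theorem to estimates on the sums and the maximum of an independent sample. Below, "w.h.p." means with probability $1-O(N^{-a})$ for some $a>0$, as it does in Jiao et al. (2026).

**Theorem 3.2.** *Let $J$ satisfy (C2) and (C3). Suppose each of $\rho_E,\rho_I$ is Log-Normal or regularly varying with tail index different from 2. Then there is $c>0$ such that*
$$1\le r_{\rm eff}(J)\le N^{1-c}\quad\text{w.h.p.}$$
*More precisely, the following hold for every $\epsilon>0$.*

*(i) If at least one of the two laws has tail index in $(0,2)$, then $r_{\rm eff}(J)\le N^\epsilon$ w.h.p. This remains true for arbitrary signs of the entries.*

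*(ii) Otherwise, and more generally whenever both laws have a finite moment of some order greater than 2,*
$$r_{\rm eff}(J)\le N^{1-\theta_N+\epsilon}\quad\text{w.h.p.},\qquad \theta_N=\frac{(\mathbb ES_1)^2}{N^2\,\mathbb ES_2},$$
*and $\theta_N$ is bounded below by a positive constant.*

The proof is in Appendix A.3. For a fully connected network with zero diagonal and a common Log-Normal law, $\theta_N=(1-1/N)e^{-\sigma^2}$. The theorem then reads
$$r_{\rm eff}(J)\le N^{1-e^{-\sigma^2}+\epsilon}\quad\text{w.h.p.}$$

The next statement is not needed for the theorem. It shows that this exponent is exact for full matrices with independent entries. It also shows that Lemma 3.1 covers the growing $\sigma$ used in the original argument.

**Proposition 3.3.** *(i) If all entries of $A$ are independent with one fixed Log-Normal law, then $\ln r_{\rm eff}(A)/\ln N\to1-e^{-\sigma^2}$ in probability.*

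*(ii) Let $J$ satisfy (C3) with Log-Normal laws that may depend on $N$, with $\sigma_E^2,\sigma_I^2\ge4\ln N$. Then $r_{\rm eff}(J)\le N^\epsilon$ w.h.p. for every $\epsilon>0$.*

The proof is in Appendix A.4.

## 4. Heavy tails alone do not force a low effective rank

The original statement leaves its hypotheses partly implicit. The following examples explain why we have spelled them out.

**Proposition 4.1.** *In each of the following models with zero diagonal, there is $c>0$ such that $\mathbb P(r_{\rm eff}(J)\ge cN)\ge1/2$ for infinitely many $N$.*

*(a) Signs: the weights are independent with a fixed Log-Normal law, and independent fair signs replace (C2).*

*(b) Density: (C2) holds and the weights are independent with a fixed Log-Normal law, but each is kept independently with probability $1/N$.*

*(c) Tail: (C2) and (C3) hold with independent entries from a suitable fixed law of infinite variance, which is not regularly varying.*

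*(d) Dependence: (C2) holds and every off-diagonal $|J_{ij}|$ is Pareto with $\alpha=1/2$, but the entries have a suitable dependence not allowed by (C3).*

One fourth-moment calculation proves all four cases (Appendix A.5). By (c), "heavy-tailed" cannot mean every law of infinite variance. By (d), correlations can raise the effective rank, here from $N^\epsilon$ to order $N$.

## 5. Conclusion and discussion

The two regimes have low effective rank for different reasons. When $\alpha<2$, a few weights dominate the matrix. For a fixed Log-Normal law, Dale's principle makes the mean weight produce one singular value that carries a constant share of $\sum_k\gamma_k^2$. A constant share already removes a constant fraction of the maximal entropy $\ln N$. This second mechanism works for light-tailed weights too.

The closest precedent for the second mechanism is Grover & Fisher (2015), on random positive quantum states. For the ensemble-averaged density matrix they find the leading entropy $(1-g)\ln N$, where $g$ is the squared mean amplitude divided by the second moment. Lemma 3.1(ii) is an upper bound of that form for each individual matrix. Its entropy step is Fano's inequality (Cover & Thomas, 2006), and a related splitting of the entropy appears in Jiao et al. (2026, Appendix A.7). Bounding $\gamma_1$ with the all-ones vector in order to control the rest of the spectrum is standard for graph energy (Koolen & Moulton, 2001; Nikiforov, 2016). Li et al. (2023) study how Dale's principle changes the singular values of RNNs.

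Lemma 3.1(i) combines the monotonicity of Rényi entropies with the classical inequality $\sum_k\gamma_k^p\le S_p$ (see Mond & Pečarić, 1995; Zhan, 2002). Bordenave et al. (2011) apply a row-wise form of that inequality to heavy-tailed random matrices. We reprove these facts in Appendix A.2. Our contribution is the observation that they suffice for the theorem.

Our results have three limits. First, we do not treat $\alpha=2$, which the effective-rank estimates of Jiao et al. also omit. Second, we do not prove that a training algorithm outputs a matrix satisfying (C3), although Lemma 3.1 applies to any output obeying Dale's principle.

Third, we make no claim about dynamics. Theorem 4.4 of Jiao et al. passes from $r_{\rm eff}(J)=o(N)$ to a participation ratio $(\operatorname{tr}C)^2/\operatorname{tr}C^2\ll N$, where $C_{ij}=\mathbb E[\tanh x_i\tanh x_j]$. That step needs a further hypothesis on the noise. To see this in their model, let $J_{12}=1$ be the only nonzero weight, with zero input, zero initial state and independent noise of fixed intensity. Then $r_{\rm eff}(J)=1$. At a fixed positive time, $C$ is the direct sum of a $2\times2$ block with entries in $[-1,1]$ and $vI_{N-2}$, where $v>0$ is fixed. The participation ratio is therefore at least $(N-2)^2v^2/((N-2)v^2+4)\sim N$.

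## A. Appendix

### A.1. Notations

- The constants in $O(\cdot)$ and in "w.h.p." may depend on the fixed laws and on $\kappa,\epsilon,\delta$, but not on $N$. A fixed finite intersection of w.h.p. events holds w.h.p.
- $u\asymp v$ means $u=O(v)$ and $v=O(u)$.
- $\mathbf 1$ is the all-ones vector in $\mathbb R^N$.

### A.2. Proof of Lemma 3.1

*Proof.* Both claims are invariant under scaling, so assume $S_2=1$. Then $q_k=\gamma_k^2$ and $M\le1$. Write $r=r_{\rm eff}(A)=\prod_k q_k^{-q_k}$, where $k$ runs over the indices with $q_k>0$. For any positive numbers $w_k$, the weighted arithmetic–geometric mean inequality gives
$$r\prod_k w_k^{q_k}=\prod_k\Big(\frac{w_k}{q_k}\Big)^{q_k}\le\sum_k w_k. \tag{2}$$

**Part (i).** Taking $w_k=q_k^{p/2}$ in (2) gives $r^{1-p/2}\le\sum_k\gamma_k^p$. Let $v_1,\dots,v_N$ be an orthonormal basis of right singular vectors. For each $j$ we have $\sum_{k=1}^N v_{kj}^2=1$ and $\sum_{k=1}^N v_{kj}^2\gamma_k^2=\sum_iA_{ij}^2$. Since $t\mapsto t^{p/2}$ is concave and subadditive,
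$$\sum_k\gamma_k^p=\sum_{j}\sum_{k=1}^N v_{kj}^2\gamma_k^p\le\sum_j\Big(\sum_iA_{ij}^2\Big)^{p/2}\le S_p\le \frac{S_p}{M^p}.$$

**Part (ii).** Taking $w_1=N$ and all other $w_k=1$ in (2) gives $rN^{q_1}\le2N$. Let $s\in\{\pm1\}^N$ list the signs of the columns. Then $S_1=\mathbf 1^\top As\le N\gamma_1$, so $q_1\ge\theta$. ∎

### A.3. Proof of Theorem 3.2

*Proof.* Fix $\delta\in(0,1)$.

**Part (i).** Let $\alpha<2$ be the smallest tail index present, and put $p=(1-\delta)\alpha$ and $b=(1+\delta)\alpha$. Both laws have a finite $p$-th moment, so Markov's inequality gives
$$\mathbb P(S_p>N^{2+\delta})=O(N^{-\delta}).$$
At least $\kappa N^2$ independent draws have tail index $\alpha$. By (1), for large $N$,
$$\mathbb P\big(M\le N^{(2-\delta)/b}\big)\le(1-N^{\delta-2})^{\kappa N^2}\le e^{-\kappa N^\delta}.$$
Outside these two events, Lemma 3.1(i) gives
$$r_{\rm eff}(J)^{1-\alpha/2}\le r_{\rm eff}(J)^{1-p/2}\le N^{2+\delta-(2-\delta)p/b}=N^{6\delta/(1+\delta)}.$$
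It suffices to choose $\delta\le\epsilon(2-\alpha)/12$.

**Part (ii).** The law of large numbers, with a polynomial rate, gives
$$S_1\ge(1-\delta)\mathbb ES_1,\qquad S_2\le(1+\delta)\mathbb ES_2\qquad\text{w.h.p.} \tag{3}$$
For Log-Normal laws, this is Chebyshev's inequality applied to each population.

In general, fix a population, put $n=n_m$, and let $Y$ be $X$ or $X^2$ with $X\sim\rho_m$. Choose $\eta\in(0,1]$ with $B=\mathbb EY^{1+\eta}<\infty$. Replacing each of the $n$ copies of $Y$ by $\min(Y,n)$ changes the sample with probability at most $Bn^{-\eta}$. The truncated sample mean has variance at most $Bn^{-\eta}$, and its expectation tends to $\mathbb EY>0$. Chebyshev's inequality again gives (3).

By Cauchy–Schwarz, $\theta_N\le1$. Hence (3) implies
$$\theta\ge\frac{(1-\delta)^2}{1+\delta}\,\theta_N\ge\theta_N-3\delta.$$
With $\delta\le\epsilon/4$, Lemma 3.1(ii) gives the stated bound for large $N$. Finally, $\mathbb ES_1\asymp N^2$ and $\mathbb ES_2\asymp N^2$ by (C3), so $\theta_N\ge\theta_0$ for some constant $\theta_0>0$.

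The first assertion of the theorem follows with $c=1/2$ in case (i) and $c=\theta_0/2$ in case (ii). ∎

### A.4. Proof of Proposition 3.3

*Proof.* **Part (i).** The upper bound is Theorem 3.2(ii), since changing the signs of columns preserves singular values.

For the lower bound we use the theorem of Yin et al. (1988): the $N\times N$ corner of an i.i.d. array with mean zero, variance $v$ and finite fourth moment has operator norm $(2+o(1))\sqrt{vN}$ almost surely. Apply it to $A-a\mathbf 1\mathbf 1^\top$, where $a=\mathbb EA_{11}$. Weyl's inequality gives $\gamma_1=aN+O(\sqrt N)$ and $\gamma_2=O(\sqrt N)$. Since $S_2/N^2\to a^2e^{\sigma^2}$, we get $q_1\to e^{-\sigma^2}$ and $q_2=O(1/N)$. Therefore
$$\ln r_{\rm eff}(A)\ge(1-q_1)\ln(1/q_2)\ge\big(1-e^{-\sigma^2}-o(1)\big)\ln N.$$

**Part (ii).** Put $b=2\sqrt{\ln N}$ and fix $\delta\in(0,1)$. Write the sample of population $m$ as $e^{\mu_m+\sigma_mZ_i}$, and let $Z_*=\max_iZ_i$. Since $\sigma_m\ge b$, this population contributes at most $e^{-bZ_*}\sum_ie^{bZ_i}$ to $S_1/M$.

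As $\mathbb Ee^{bZ_i}=N^2$, Markov's inequality gives $\sum_ie^{bZ_i}\le N^{4+\delta}$ w.h.p. Also, for large $N$,
$$\mathbb P\big(Z_i>(1-\delta)b\big)=N^{-2(1-\delta)^2+o(1)}\ge N^{\delta-2}.$$
So $e^{bZ_*}\ge N^{4(1-\delta)}$ except with probability at most $e^{-\kappa N^\delta}$. Thus $S_1/M\le2N^{5\delta}$ w.h.p., and Lemma 3.1(i) with $p=1$ gives $r_{\rm eff}(J)\le4N^{10\delta}$. Choose $\delta<\epsilon/10$. ∎

### A.5. Proof of Proposition 4.1

*Proof.* **Step 1.** Let $A$ have zero diagonal and i.i.d. off-diagonal entries, whose law may depend on $N$. Write $a_t=\mathbb EA_{12}^t$. Suppose that $a_2>0$ and that, for a constant $K$,
$$Na_1^4+a_4/N\le Ka_2^2. \tag{4}$$
Put $T=\sum_k\gamma_k^4=\sum_{i,k,j,l}A_{ij}A_{il}A_{kj}A_{kl}$. Sorting the terms by whether $i=k$ and whether $j=l$ gives
$$\mathbb ET\le N^4a_1^4+2N^3a_2^2+N^2a_4\le(K+2)N^3a_2^2.$$
Moreover, $\mathbb ES_2=N(N-1)a_2$ and $\operatorname{Var}S_2\le N^2a_4\le KN^3a_2^2$. By the Markov and Chebyshev inequalities, with probability at least $3/4-O(1/N)$ we have both $T\le4(K+2)N^3a_2^2$ and $S_2\ge N^2a_2/2$. On this event, (2) with $w_k=q_k^2$ yields
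$$r_{\rm eff}(A)\ge\frac1{\sum_kq_k^2}=\frac{S_2^2}{T}\ge\frac{N}{16(K+2)}.$$

**Step 2.** It remains to verify (4), possibly after conditioning on an event of probability $1-O(1/N)$. In (a) we take $A=J$. In (b)–(d) we take $A=(|J_{ij}|)$, which has the same singular values as $J$ by (C2).

(a) Here $a_1=0$, and $a_2,a_4$ are constants.

(b) Here $a_1,a_2,a_4\asymp1/N$.

(c) Let $N_\ell=2^{3^\ell}$ for $\ell\ge1$. Give mass $1/N_\ell$ to the point $N_\ell^{3/4}$, and the remaining mass to 1. The second moment is at least $\sum_\ell N_\ell^{1/2}=\infty$. The tail drops by unbounded factors at the atoms, so it is not regularly varying. Draw all off-diagonal entries independently from this law. At $N=N_\ell$, no entry exceeds $N^{3/4}$ with probability $1-O(1/N)$. Conditionally on this event the entries are i.i.d., with $a_1=O(1)$, $a_2\ge N^{1/2}$ and $a_4=O(N^2)$.

(d) Let $\mathbb P(X>x)=x^{-1/2}$ for $x\ge1$. With probability $1-1/N$, draw all off-diagonal entries independently from the law of $X$ given $X\le N^2$. Otherwise, draw them all from the law of $X$ given $X>N^2$. Since $\mathbb P(X>N^2)=1/N$, each entry has the law of $X$. In the first case, $a_t\asymp N^{2t-1}$ for $t=1,2,4$.

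Condition (4) holds in all four cases. ∎
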